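# A short proof of convergence for imitation with innovation in games with many players

Claude

*Autonomous unpublished manuscript*

Keywords: imitation, innovation, large games, convergence, Nash equilibrium

**Abstract**

We give a short proof of Cartwright's theorem that players who imitate and innovate almost surely learn an approximate Nash, imitation equilibrium. The theorem concerns sufficiently large coordination games induced from a pregame with the large game property. Reference groups are cliques of similar players, bounded in size and at least as large as the coordination bound of the game. The proof rests on a single payoff estimate and gives an explicit population threshold. We also show, by example, that one weak inequality in the original definition of similarity has to be read as strict, since otherwise the theorem can fail at its endpoint.

## 1 Introduction

Whether simple rules of behavior can lead a population to equilibrium is a basic question in the theory of learning in games. Cartwright (2003a) answers it for a population whose members sometimes copy a successful neighbor and sometimes adopt a better reply. His main result, Theorem 2 of that paper, assumes a sufficiently large coordination game in which payoffs are continuous in attributes and insensitive to small groups. It also assumes that players refer to each other in cliques of similar individuals and of suitable size. The conclusion is that play almost surely settles at an approximate Nash equilibrium that is also stable under imitation. Our purpose is to give a simpler proof.

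The original argument begins with a separate convergence theorem for pure imitation. It then takes a sequence of ever larger counterexamples and follows a three stage process in each. Four payoff estimates are combined in two chains of inequalities. The first chain shows that an innovator will be copied, and the second that those who copy her gain.

We observe that these two facts are instances of one inequality. Hold fixed the play outside a clique. The payoffs that a given strategy can earn in the clique then lie in a narrow band, whichever member uses it and whatever the other members do. An innovation that gains more than $\varepsilon$ therefore places the whole band of the new strategy above the whole band of the old one. It remains only to look at a reachable state that has the greatest total payoff among those in which each clique is unanimous. The theorem on pure imitation and the sequence of populations are not needed.

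Several ingredients come from earlier work. The model is Cartwright's, as are the ideas of letting a clique follow an innovator and of measuring progress by total payoff. His imitation rule builds on Selten and Ostmann (2000), and pregames with the large game property are due to Wooders, Cartwright and Selten (2001). Deducing convergence from the reachability of an absorbing state is familiar from Young (1993) and Friedman and Mezzetti (2001). Locating an equilibrium by maximizing a function that rises with every improvement is the method of Monderer and Shapley (1996). Cartwright (2003b, 2007) returns to the same subject. We have not seen the proofs in those two papers, and our comparison is with Cartwright (2003a). No result from any of these works is assumed below.

Section 2 describes the dynamic. Section 3 introduces large games, proves the theorem and compares its statement with the original. Section 4 concludes.

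## 2 The model

There is a finite player set $N$ and a finite strategy set $S$. A *state* is a vector $x\in S^N$ of pure strategies, and $u_i(x)$ is the payoff of player $i$. We write $(s,x_{-i})$ for the state in which $i$ has switched to $s$, and $V(x)=\sum_{i\in N}u_i(x)$ for total payoff.

### 2.1 Reference network

A *reference network* $R$ gives each player $i$ a *reference group* $R_i\subseteq N$ containing $i$. It is *symmetric* if $j\in R_i$ implies $i\in R_j$. It has a *clustering coefficient of one* if every $|R_i|\ge 3$ and, for distinct $i,j,k$, the inclusions $j,k\in R_i$ imply $k\in R_j$.

When both properties hold, the relation $j\in R_i$ is an equivalence relation. To check transitivity, take distinct $i,j,k$ with $j\in R_i$ and $k\in R_j$. Symmetry gives $i,k\in R_j$, and so $k\in R_i$. The reference groups thus partition $N$, and we call them *cliques*.

### 2.2 Imitation and innovation

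Fix $\varepsilon>0$ and let $x$ be the state in the previous period. Each player $i$ has two heuristics, each of which assigns to $x$ a probability distribution on $S$.

**Imitation heuristic:** A *success example* of $i$ is a member of $R_i$ whose payoff at $x$ is highest in $R_i$. The strategy of every success example has positive probability. If all success examples play $x_i$, then $i$ keeps $x_i$.

**Innovation heuristic:** An *innovation opportunity* of $i$ is a strategy $s$ with $u_i(s,x_{-i})>u_i(x)+\varepsilon$. If there are any, at least one of them has positive probability. If there are none, then $i$ keeps $x_i$.

### 2.3 The dynamic and its equilibria

In an *imitation with innovation dynamic* the players choose independently in each period. Player $i$ innovates with probability $\lambda_i\in(0,1)$ and imitates otherwise. This defines a Markov chain on $S^N$. The transition from $x$ to $y$ has positive probability if each $y_i$ has positive probability under one of the heuristics of player $i$.

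**Nash, imitation $\varepsilon$-equilibrium:** A state is a *Nash $\varepsilon$-equilibrium* if nobody has an innovation opportunity. It is an *imitation equilibrium* if the success examples of each player all use that player's own strategy. It is a *Nash, imitation $\varepsilon$-equilibrium* if it is both.

Neither heuristic moves any player at a Nash, imitation $\varepsilon$-equilibrium, so such a state is absorbing.

## 3 Large games and convergence

### 3.1 Pregames and the large game property

A *pregame* $(\Omega,S,h)$ consists of a compact metric space $\Omega$ of attributes, the strategy set $S$ and a payoff function $h$. A *population* is a pair $(N,\alpha)$ with $\alpha:N\to\Omega$. For a state $x$, let $w_{\alpha,x}(\omega,s)$ count the players who have attribute $\omega$ and play $s$. Let $w^{-i}_{\alpha,x}$ be the same count with player $i$ left out. The induced game has payoffs
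$$u_i^\alpha(x)=h\big(\alpha(i),\,x_i,\,w^{-i}_{\alpha,x}\big).$$
We omit the superscript when the attribute function is $\alpha$.

The pregame has the *large game property* if there are functions $\eta_c,\eta_g$ and positive functions $\delta_c,\delta_g$ for which the following two conditions hold in all populations.

**Continuity in attributes:** Let $\theta>0$ and $|N|>\eta_c(\theta)$. If $\operatorname{dist}(\alpha(l),\beta(l))<\delta_c(\theta)$ for all $l\in N$, then $|u_i^\alpha(x)-u_i^\beta(x)|<\theta$ for all $i$ and $x$.

**Global interaction:** Let $\gamma>0$ and $|N|>\eta_g(\gamma)$. If $x_i=y_i$ and
$$\sum_{\omega\in\alpha(N)}\sum_{s\in S}|w_{\alpha,x}(\omega,s)-w_{\alpha,y}(\omega,s)|<\delta_g(\gamma)\,|N|,$$
then $|u_i(x)-u_i(y)|<\gamma$.

Cartwright imposes global interaction on fractional weights as well. We need only the special case stated here.

### 3.2 Coordination games and reference networks

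**Coordination game:** A game is a *coordination game with bound $L$* if $V(y)>V(x)$ whenever $x$ and $y$ differ in the strategies of at least $L$ players and each of those players earns strictly more at $y$ than at $x$.

**Large game reference network:** A reference network has *bounds $L$, $U$ and $\delta$* if

1. it is symmetric and has a clustering coefficient of one,
2. $\operatorname{dist}(\alpha(i),\alpha(j))<\delta$ whenever $j\in R_i$, and
3. $L\le |R_i|\le U$ for all $i$.

The strict inequality in condition 2 is discussed in Section 3.4.

### 3.3 Main result

For $\theta,\gamma>0$ and a real number $U$, put
$$\eta(\theta,\gamma,U)=\max\left\{\eta_c(\theta),\ \eta_g(\gamma),\ \frac{2U}{\delta_g(\gamma)}\right\}.$$
The large game property enters only through the following estimate.

**Lemma 1:** Let the pregame have the large game property and let $|N|>\eta(\theta,\gamma,U)$. Let $C$ be a set of at most $U$ players whose attributes are pairwise less than $\delta_c(\theta)$ apart. If $x$ and $y$ agree outside $C$, and $j,k\in C$ satisfy $x_j=y_k$, then
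$$|u_j(x)-u_k(y)|<\theta+\gamma .$$

**Proof:** Interchange the entries $j$ and $k$ in both $\alpha$ and $y$, obtaining $\beta$ and $z$. This only renames two players, so $u_k(y)=u_j^\beta(z)$. Continuity in attributes gives $|u_j^\beta(z)-u_j(z)|<\theta$.

The states $z$ and $x$ agree outside $C$, so the counts $w_{\alpha,z}$ and $w_{\alpha,x}$ differ in total by at most $2U<\delta_g(\gamma)|N|$. Since $z_j=x_j$, global interaction gives $|u_j(z)-u_j(x)|<\gamma$. Add the two bounds. ■

**Theorem 1:** Take a pregame with the large game property, a real number $U$, and $0<\theta<\varepsilon/2$. Let $(N,\alpha)$ be a population with $|N|>\eta(\theta,\varepsilon/2-\theta,U)$. Suppose, for some $L$, that the induced game is a coordination game with bound $L$ and that the reference network has bounds $L$, $U$ and $\delta_c(\theta)$. Then, from any initial state, every imitation with innovation dynamic is almost surely absorbed in a Nash, imitation $\varepsilon$-equilibrium.

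**Proof:** Call a state *uniform* if it is constant on each clique. A uniform state is an imitation equilibrium. Since the chain is finite, it suffices to show that a uniform Nash $\varepsilon$-equilibrium, which is absorbing, can be reached from every state.[^1]

Fix an initial state. Some uniform state is reachable in one step, because all members of each clique may copy the same success example. Among the reachable uniform states let $\sigma$ maximize $V$, and suppose that $\sigma$ is not a Nash $\varepsilon$-equilibrium.

Some player $i$ then has an innovation opportunity $s$ that her heuristic selects with positive probability. Let $C$ be her clique. Let $\tau$ be obtained from $\sigma$ by switching $i$ to $s$, and $\rho$ by switching all of $C$ to $s$. Take any states $x,y$ that agree with $\sigma$ outside $C$, and any $j,k\in C$ with $x_j=s$ and $y_k=\sigma_i$. Lemma 1 gives the outer inequalities in
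$$u_j(x)\;>\;u_i(\tau)-\frac{\varepsilon}{2}\;>\;u_i(\sigma)+\frac{\varepsilon}{2}\;>\;u_k(y), \tag{1}$$
and the middle one holds because $s$ is an innovation opportunity. We use (1) twice.

(a) With $x=y=\tau$ and $j=i$, it says that $i$ is the highest earner in $C$ at $\tau$. Hence $\rho$ is reachable: play moves from $\sigma$ to $\tau$ when $i$ innovates and the others imitate, and from $\tau$ to $\rho$ when everyone imitates.

(b) With $x=\rho$, $y=\sigma$ and $j=k$, it says that every member of $C$ earns more at $\rho$ than at $\sigma$. These are exactly the players who change strategy, and $|C|\ge L$. Hence $V(\rho)>V(\sigma)$.

As $\rho$ is uniform, this contradicts the choice of $\sigma$. ■

[^1]: By finiteness there are then $T$ and $p>0$ such that, from any state, one of these absorbing states is reached within $T$ periods with probability at least $p$. The probability of avoiding them for $mT$ periods is at most $(1-p)^m$.

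### 3.4 Relation to the original statement

Theorem 2 of Cartwright (2003a) asserts the conclusion above for some population threshold $\eta_2(\varepsilon,U)$ and some similarity bound $\delta_2(\varepsilon,U)\ge\delta_c(\varepsilon/3)$. Setting $\theta=\varepsilon/3$ supplies these constants:
$$\eta_2=\max\left\{\eta_c\!\left(\tfrac{\varepsilon}{3}\right),\ \eta_g\!\left(\tfrac{\varepsilon}{6}\right),\ \frac{2U}{\delta_g(\varepsilon/6)}\right\},\qquad \delta_2=\delta_c\!\left(\tfrac{\varepsilon}{3}\right).$$
Allowing $\theta$ to approach $\varepsilon/2$ from below gives the improvement anticipated in his footnote 17.

The two statements differ in one respect. Cartwright writes condition 2 of Section 3.2 with $\le\delta$, although his continuity assumption covers only distances strictly below $\delta_c$. If his weak inequality is kept, Theorem 1 applies to every $\delta_2<\delta_c(\theta)$. This includes $\delta_2=\delta_c(\varepsilon/3)$ whenever $\delta_c(\theta)>\delta_c(\varepsilon/3)$ for some $\theta<\varepsilon/2$. If continuity is also assumed with a weak inequality on distances, our proof covers $\delta_2=\delta_c(\varepsilon/3)$ without change. Some such reading is required by any proof, as the following example shows.

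**Example 1:** Let $\Omega=S=\{0,1\}$, with the two attributes at distance 1. A player of attribute $\omega$ earns $1+\omega$ from strategy $\omega$ and $0$ from the other strategy, whatever the others do. The large game property holds with $\delta_c\equiv1$, and every induced game is a coordination game with bound 3.

Take $\varepsilon=1/2$ and an arbitrarily large population divided into cliques of three, each containing both attributes. Under the weak inequality this network has bounds $3$, $3$ and $\delta_2$ for every $\delta_2\ge\delta_c(\varepsilon/3)=1$. In the only Nash $\varepsilon$-equilibrium each player chooses the strategy equal to her attribute. The success examples of a player of attribute 0 then play strategy 1. So no Nash, imitation $\varepsilon$-equilibrium exists. ♦

### 3.5 Reference groups of unbounded size

Theorem 3 of Cartwright (2003a) removes the bound $U$. It assumes instead that a player does not lose when more players similar to her use her strategy. We need only the following consequence of that assumption.

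**(M)** At any state, the payoff of a player does not fall if all other members of her clique adopt her strategy.

**Theorem 2:** If (M) holds, then Theorem 1 remains true with no upper bound on the size of cliques and with population threshold $\eta(\theta,\varepsilon/2-\theta,2)$.

**Proof:** In the proof of Theorem 1 the bound $U$ served only to obtain the payoff comparisons in (a) and (b). To recover them, take $j\in C$ and apply Lemma 1 to the set $\{i,j\}$. For $j\ne i$ we have
$$u_j(\tau)<u_i(\sigma)+\frac\varepsilon2<u_i(\tau),$$
which gives (a). For every $j\in C$, Lemma 1 and (M) yield
$$u_j(\rho)>u_i(\rho)-\frac\varepsilon2\ge u_i(\tau)-\frac\varepsilon2>u_i(\sigma)+\frac\varepsilon2>u_j(\sigma),$$
which gives (b). ■

## 4 Conclusion

Under the hypotheses of Theorem 1, a gain of more than $\varepsilon$ for one member of a clique ranks two strategies for the whole clique. This one ranking explains both why the innovation spreads and why those who follow it benefit.

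The proof also shows how little of the coordination assumption is used. Total payoff could be replaced by any function on uniform states that increases whenever a single clique changes strategy to the strict benefit of all its members. The argument does rely on the partition of the players into cliques, and it does not address networks whose reference groups overlap.
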